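\documentclass[11pt]{article}
\usepackage{geometry,natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nbr}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Fastfood Series: Near-Linear Time Matrices That\\ Memory-Bounded Algorithms Cannot Tell from Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

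\begin{abstract}
\noindent
Fastfood replaces the Gaussian matrix in a random feature expansion by a product of Hadamard, permutation and diagonal matrices. Its authors asked whether such products can replace Gaussian matrices in randomized algorithms at large. We give an unconditional answer for all computations whose result can be obtained by scanning the matrix with limited memory. For every budget $S$ we construct a random $n\times d$ matrix that can be applied to a vector, to inverse polynomial accuracy, in $\Ot(n+d+S)$ time. No adaptive sequence of scans that use $S$ bits of memory in total can distinguish it from a matrix of independent Gaussians, even with unlimited computing time. Probabilities are preserved up to a small \emph{relative} error and an exponentially small additive one. For linear circuits the dependence on $S$ is optimal up to logarithmic factors.

In particular, at nearly the cost of Fastfood, arbitrary short summaries of the $n$ rows have essentially the joint law of independent samples. The same holds for the whole sequence of predictions made while a random feature model is trained on $O(n+d)$ examples: its law is essentially the one obtained with dense Gaussian features.
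\end{abstract}

\section{Introduction}

Many randomized algorithms draw a matrix $G\in\RR^{n\times d}$ with independent standard Gaussian entries and then spend most of their time multiplying by it. In the random feature method of \citet{RahRec08}, the rows $g_j$ of $G$ define a kernel estimate and a predictor,
\begin{align*}
  \hat k(x,x')=\frac1n\sum_{j=1}^n\psi(g_j,x)\,\psi(g_j,x')
  \qquad\text{and}\qquad
  f(x)=\sum_{j=1}^n a_j\,\psi(g_j,x),
\end{align*}
where $\psi(g,x)$ is a function of $\inner{g}{x}$. Each evaluation costs $O(nd)$ operations. \citet{LeSarSmo14} reduced this to $O(n\log d)$ for $n\ge d$ with a structured matrix called Fastfood. They proved that its estimate of the Gaussian kernel is unbiased and concentrated. They also suggested that longer chains of Hadamard matrices and permutations should be closer to Gaussian, and they ended by asking whether their construction could stand in for Gaussian matrices in other algorithms.

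The usual way to justify such a substitution is to redo the analysis of each algorithm for dependent rows. One would rather know that the \emph{distribution of the output} does not change. Every existing analysis would then carry over with its constants, and so would behavior that has only been observed in experiments.

Some restriction on the algorithm is necessary. A matrix with a short multiplication routine has a short description, and an observer who records more bits than this description contains can notice that. We show that for observers who scan the matrix this is the only obstacle, up to logarithmic factors. The restriction concerns the output alone. The algorithm that is actually run may use any amount of memory and any number of matrix--vector products. It suffices that its result \emph{could} be computed by scans with $S$ bits in total, however slowly.

\section{Related Work}

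We count arithmetic operations, and a draw from a standard scalar distribution counts as one operation. The notation $\Ot$ hides powers of logarithms of the dimensions, the budget and the inverse accuracy. Logarithms are to base two.

\paragraph{Structured Random Features}
Fastfood has many variants, such as the structured orthogonal features of \citet{YuEtal16}. \citet{CheNel22} proved uniform convergence for averages of Lipschitz functions of the outputs of randomized Hadamard transforms. \citet{MahSilWag26} recently showed that a simplified Fastfood estimate of one Gaussian kernel value has error above $\epsilon$ with probability at most $\delta+2\exp(-n\epsilon^2/(4\ln(2d/\delta)))$, and they extended this to radial kernels. These are error bounds for particular averages. They do not identify the law of what is computed from the features.

\paragraph{Generators for Bounded Memory}
\citet{LeSarSmo14} remark that one can save storage by recomputing the entries of $G$ from a hash function. The generator of \citet{Nisan92} makes this rigorous for all memory-bounded tests, and since \citet{Indyk06} it has been a standard tool in sketching. \citet{ForKel18}, building on \citet{HarLeeVio18}, gave a generator that works for every reading order. In this approach a product with the matrix still requires producing all $nd$ entries.

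\paragraph{Random Rotations and Designs}
A few products with $G$ can be simulated exactly by sampling it lazily \citep{Lu21}. Short runs of Kac's walk imitate a uniform rotation on a few vectors and for polynomials of low degree \citep{PilSmiVai26,CheQinEtal26}. The cost of these methods grows with the number of vectors or the degree. In quantum information, random matrices that match the moments of a uniform rotation are called designs. They have been built from local gates \citep{BraHarHor16}, from Hadamard and diagonal matrices \citep{NakEtal17}, and with the help of permutations \citep{MetEtal24}. We need designs whose order and multiplication cost are both nearly linear in the dimension, and we include a proof that they exist.

\paragraph{Trapdoored Matrices}
\citet{VaiZam26} and \citet{BraNew25} construct fast matrices that look random to every polynomial-time test, under cryptographic assumptions. Their reductions from standard assumptions concern finite fields and rings. Over the reals, \citet{VaiZam26} conjecture that Kac's walk is pseudorandom. We bound the memory of the test instead of its time, and we make no assumption.

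\paragraph{Fastfood Series}
Our matrix is a geometrically weighted sum of long Fastfood-like chains. To our knowledge it is the first Gaussian substitute that combines near-linear multiplication time with the guarantee of a generator for bounded memory; see Table~\ref{tab:cost}.

The proof borrows three ideas. The decomposition of a test in Section~\ref{sec:noise} is that of \citet{ForKel18}, adapted to blocks of real variables. Weighted sums of moment-matching variables were used to imitate Gaussians by \citet{Kane15}. The commutation argument in Section~\ref{sec:gap} comes from the monogamy games of \citet{TomEtal13}.

\begin{table}[t]
\centering\small
\begin{tabular}{l|lll}
Matrix & Time per product & Storage & Guarantee\\\hline
Dense Gaussian & $O(nd)$ & $O(nd)$ & exact\\
Nisan's generator & $\Ot(nd)$ & $\Ot(d+S)$ & all scans with budget $S$\\
Fastfood & $O((n+d)\log d)$ & $O(n+d)$ & particular averages\\
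Fastfood series & $\Ot(n+d+S)$ & $\Ot(n+d+S)$ & all scans with budget $S$
\end{tabular}
\caption{Substitutes for an $n\times d$ Gaussian matrix, at inverse polynomial accuracy and for $S\le nd$.}
\label{tab:cost}
\end{table}

\section{Scans and Designs}

Throughout, $n,d,S$ are positive integers, $M=n+d+S$, and $G$ is an $n\times d$ matrix of independent standard Gaussians. We write $\nbr{\cdot}$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

\subsection{Scanning a Matrix}

Fix an orthogonal decomposition $\RR^{n\times d}=E_1\oplus\dots\oplus E_m$ with $1\le\dim E_i\le M$. The component of a matrix $Z$ in $E_i$ is its $i$th \emph{block} $Z_i$. The main example is the decomposition into rows. Columns, single entries in any order, and coefficients in any orthonormal basis are also allowed.

\begin{definition}
A \emph{scan with $s\ge1$ bits} starts in a fixed state $q_0\in\{0,1\}^s$, sets $q_i=u_i(q_{i-1},Z_i)$ for $i=1,\dots,m$, and returns $q_m$. The maps $u_i:\{0,1\}^s\times E_i\to\{0,1\}^s$ are arbitrary Borel functions.

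A \emph{scanning algorithm} performs a sequence of scans. Whether to stop, and otherwise the number of bits and the maps of the next scan, may depend on all previous results. The concatenated results form the \emph{transcript} $\tau(Z)$. The algorithm has \emph{budget} $S$ if its transcript never has more than $S$ bits.
\end{definition}

A scan sees each block exactly and may compute on it without limit. Any fixed data set can be built into the maps $u_i$. The results of earlier scans remain available at no further charge. Thus $p$ passes with $s$ bits of memory need a budget of at most $ps$. Randomized algorithms are covered by conditioning on their coins.

\begin{theorem}\label{thm:main}
For all $n,d,S$ and $0<\eta\le\frac12$ there is a random matrix $V\in\RR^{n\times d}$ with the following properties.
\begin{enumerate}
\item[(a)] For every integer $b$ with $\log M\le b\le M$, an approximation $V_b$ of $V$ can be sampled and stored, and $V_b$ or $V_b^\top$ can be applied to a vector, at cost
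\[
  O\big(b\,M\log^5M\,\log(M/\eta)\big).
\]
With probability at least $1-2^{-M}$ we have $\nbr{V-V_b}\le2^{-b}$ for all these $b$.
\item[(b)] For every decomposition into blocks, every scanning algorithm with budget $S$, and every set $\Tcal$ of transcripts,
\begin{align}\label{eq:main}
  e^{-\eta}\,\Pb[\tau(G)\in\Tcal]-2^{-M}
  \;\le\;\Pb[\tau(V)\in\Tcal]\;\le\;
  e^{\eta}\,\Pb[\tau(G)\in\Tcal]+2^{-M}.
\end{align}
\end{enumerate}
\end{theorem}

In particular the two transcripts are within total variation distance $\eta+2^{-M}$. As with a dense Gaussian matrix, the entries of $V$ are real numbers and products are computed to a chosen precision.

The law of $V$ involves some sign vectors that are fixed once and serve all algorithms. Random signs are suitable with probability $1-M^{-\omega(1)}$; see Section~\ref{sec:series}.

\subsection{Designs and Hermite Expansions}

The terms of our series have the following property.

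\begin{definition}
A random matrix $F\in\RR^{n\times d}$ is a \emph{$(K,\eta)$-design} if there is a random matrix $G'$ such that
\begin{itemize}
\item the law of $G'$ has a density with values in $[e^{-\eta},e^{\eta}]$ with respect to the law of $G$, and
\item $\Eb\,p(F)=\Eb\,p(G')$ for every polynomial $p$ of degree at most $K$ in the entries.
\end{itemize}
\end{definition}

We also use two classical facts about the orthonormal Hermite polynomials $h_\nu$ on $\RR^r$, indexed by multi-indices $\nu$ of total degree $|\nu|$. Let $g$ be a standard Gaussian vector, let $0<\rho<1$ and $\sigma=\sqrt{1-\rho^2}$, and let $a=\sum_\nu\hat a_\nu h_\nu$ be a bounded Borel function. Then for every $x\in\RR^r$,
\begin{align}
  \Eb\,a(\rho x+\sigma g)&=\sum_\nu\rho^{|\nu|}\hat a_\nu h_\nu(x),\label{eq:ou}\\
  \sum_\nu4^{-|\nu|}h_\nu(x)^2&=(16/15)^{r/2}\,e^{|x|^2/5}.\label{eq:mehler}
\end{align}
Both follow from Mehler's formula.

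\section{Sampling the Matrix}

\subsection{A Spreading Transform}

The Hadamard matrix of order $D$ maps some vectors with about $\sqrt D$ nonzero entries to equally sparse vectors. We need a transform that spreads out vectors with far larger supports. Fix $\alpha=2^{-70}$; we make no attempt to optimize constants. Call an orthogonal $D\times D$ matrix \emph{$K$-spreading} if $K\le\alpha D$ and every submatrix with at most $K$ rows and at most $K$ columns has operator norm at most $\alpha$.

\begin{lemma}\label{lem:spread}
There is a constant $C_0\ge1$ with the following property. Let $K\ge2$, let $D$ be the least power of two with $D\ge C_0K\log^4K$, and let $H$ be the orthogonal Walsh--Hadamard matrix of order $D$. For uniform $\varepsilon\in\{\pm1\}^D$, the matrix $W=H\diag(\varepsilon)H$ is $K$-spreading with probability at least $1-\exp(-\log^4K)$.
\end{lemma}

\begin{proof}
For symmetric $X$ let $N(X)$ be the maximum of $|z^\top Xz|$ over unit vectors $z$ with at most $2K$ nonzero entries. Every submatrix in question lies in a principal submatrix of order $2K$, so its norm is at most $N(W)$.

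We use the following bound of \citet{RudVer08}; see also \citet[Lemma 12.36]{FouRau13}. If $x_1,\dots,x_D\in\RR^D$ have entries bounded by $\kappa$ in absolute value and $2K\le D$, then
\[
  \Eb\,N\Big(\sum_i\varepsilon_ix_ix_i^\top\Big)\le C\kappa\sqrt K\,\log^2D\;N\Big(\sum_ix_ix_i^\top\Big)^{1/2}.
\]
Take the rows of $H$ as the $x_i$. This gives $\Eb N(W)\le C\sqrt{K/D}\log^2D\le\alpha/2$ when $C_0$ is large.

As a function of $\varepsilon$, the quantity $N(W)$ is convex. Its Lipschitz constant is at most $\max_z(\sum_i\inner{x_i}{z}^4)^{1/2}\le\sqrt{2K/D}$. Concentration of convex Lipschitz functions of independent signs \citep{Ledoux01} yields $\Pb[N(W)>\alpha]\le\exp(-c\alpha^2D/K)$. For large $C_0$ this is at most $\exp(-\log^4K)$, and also $K\le\alpha D$.
\end{proof}

\subsection{The Fastfood Series}\label{sec:series}

Let $K\ge n+d$ and $0<\eta\le\frac12$. Take $D$ from Lemma~\ref{lem:spread} and fix a $K$-spreading matrix $W=H\diag(\varepsilon)H$. A \emph{chain} is the random orthogonal matrix
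\begin{align}\label{eq:chain}
  Q=(\Pi_TB_T)\,W\,(\Pi_{T-1}B_{T-1})\,W\cdots W\,(\Pi_0B_0),
  \qquad T=\big\lceil400\log(8D^2/\eta)\big\rceil.
\end{align}
Here the $\Pi_i$ are uniform permutation matrices, the $B_i$ are diagonal matrices of uniform signs, and all are independent.

Let $\Lambda$ be an upper bidiagonal $D\times D$ matrix with independent entries, distributed as $\chi_D,\dots,\chi_1$ on the diagonal and as $\chi_{D-1},\dots,\chi_1$ above it. With two chains $Q,Q'$, independent of each other and of $\Lambda$, define
\begin{align}\label{eq:term}
  F(K,\eta)=\text{the upper left $n\times d$ corner of }Q\Lambda Q'.
\end{align}
From now on $\rho=1/16$ and $\sigma=\sqrt{1-\rho^2}$. The \emph{Fastfood series} is
\begin{align}\label{eq:series}
  V=\sum_{t=1}^\infty\rho\,\sigma^{t-1}F_t,
  \qquad F_t\sim F(4K_t,\eta_t),\quad K_t=6M+t,\quad\eta_t=\frac{\eta}{2t^2},
\end{align}
with independent terms. If the signs $\varepsilon$ of all terms are drawn at random, then by Lemma~\ref{lem:spread} they are all suitable except with probability $\sum_t\exp(-\log^4(4K_t))=M^{-\omega(1)}$. We regard them as fixed.

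\begin{lemma}[Cost]\label{lem:cost}
The series converges almost surely. If $V_b$ is the sum of its first $C_1b$ terms, for a suitable constant $C_1$, then part (a) of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Let $D_t$ and $\Lambda_t$ belong to the $t$th term. The matrix $\Lambda_t$ has the law of the Householder bidiagonalization of a standard Gaussian $D_t\times D_t$ matrix \citep{Silverstein85,DumEde02}. Hence $\nbr{F_t}\le\nbr{\Lambda_t}\le3\sqrt{D_t}$ except with probability $e^{-D_t/2}$ \citep{DavSza01}.

Since $D_t\ge24M+4t$, these probabilities sum to at most $2^{-M}$. Since also $D_t=O((M+t)^2)$, the series converges almost surely. Outside the exceptional events, the terms beyond $C_1b$ have total norm at most $2^{-b}$ for every $b\ge\log M$.

For $t\le C_1M$ we have $D_t=O(M\log^4M)$, and the chains have length $O(\log(M/\eta))$. Each factor is sampled and stored in $O(D_t)$ operations. It is applied, as is its transpose, in $O(D_t\log D_t)$ operations.
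\end{proof}

\subsection{Role of the Factors}

\begin{description}
\item[Signed permutations $\Pi B$.] Averaging over them removes every moment except those in which each coordinate occurs an even number of times.
\item[Spreading transform $W$.] Among the remaining moments it damps all that are not rotation invariant. The damping is exponential in their order, so a chain of logarithmic length suffices for all orders up to $K$.
\item[Bidiagonal matrix $\Lambda$.] It supplies the singular values of a Gaussian matrix from $2D-1$ random numbers.
\item[Geometric weights.] The tail of the series acts as noise on the term before it. Under noise, a scan with little memory is close to a polynomial of moderate degree.
\end{description}

\section{Analysis}

We first show that each term of the series is a design. We then show that a design plus Gaussian noise passes every scan, and finally we remove the noise.

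\subsection{Contraction of Traceless Tensors}\label{sec:gap}

A tensor $\psi\in(\RR^D)^{\otimes k}$ is a function on \emph{words} $u\in[D]^k$. It is \emph{traceless} if, for every two positions $i\ne i'$ and all letters at the other positions, the sum of $\psi(u)$ over $u_i=u_{i'}\in[D]$ vanishes. The traceless tensors form a subspace $\Hcal_k$, which is preserved by $U^{\otimes k}$ for every orthogonal $U$.

The \emph{pattern} of a word is the partition of $[k]$ into classes of positions that carry the same letter. A class of size two is a \emph{pair}. Call $\psi$ \emph{invariant} if it is fixed by $(\Pi B)^{\otimes k}$ for all signed permutations $\Pi B$. In that case $\psi(u)$ depends only on the pattern of $u$, and it vanishes unless all classes have even size.

\begin{lemma}\label{lem:gap}
Let $W$ be $K$-spreading and $1\le k\le K$. For all invariant unit tensors $\phi,\psi\in\Hcal_k$,
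\[
  \big|\inner{\phi}{W^{\otimes k}\psi}\big|\le2^{-k/400}.
\]
\end{lemma}

\begin{proof}
Put $a=\lceil k/400\rceil$. Call a word \emph{regular} if all its classes have even size and fewer than $a$ of them are pairs. We show that $\phi$ and $\psi$ are almost supported on regular words, and that the corresponding submatrix of $W^{\otimes k}$ is small.

\paragraph{Pairs Are Rare}
For a pattern $\Pcal$ let $\mu(\Pcal)$ be the sum of $\psi(u)^2$ over words with that pattern. Let $\mu_j$ be the total of $\mu$ over patterns with at least $j$ pairs, so that $\mu_j=1$ for $j\le0$. Only patterns with even classes need be considered.

Suppose $\Pcal$ has $r$ classes, one of which is a pair $e$. For another class $C$, let $\Pcal_{e,C}$ be obtained by merging $e$ with $C$. Tracelessness at the two positions of $e$ says
\[
  (D-r+1)\,\psi(\Pcal)+\sum_{C\ne e}\psi(\Pcal_{e,C})=0.
\]
There are $D-r+1$ times as many words with pattern $\Pcal$ as with pattern $\Pcal_{e,C}$. Apply Cauchy--Schwarz with weights $|C|$, whose sum is at most $k$, and use $r\le D/2$. This gives
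\[
  \mu(\Pcal)\le\frac{2k}{D}\sum_{C\ne e}\frac{\mu(\Pcal_{e,C})}{|C|}.
\]

Sum this over all $\Pcal$ with at least $j\ge1$ pairs and over all their pairs $e$. The left side totals at least $j\mu_j$. Each pattern on the right has at least $j-2$ pairs. It arises at most once for each choice of one of its classes $E$ with $|E|\ge4$ and a two-element set $e\subset E$. Its total weight is therefore at most
\[
  \sum_{E:\,|E|\ge4}\binom{|E|}{2}\frac1{|E|-2}\le\sum_E|E|=k.
\]
We obtain $j\mu_j\le(2k^2/D)\,\mu_{j-2}$.

For $j\ge a/2$ this gives $\mu_j\le(1600k/D)\,\mu_{j-2}\le2^{-24}\mu_{j-2}$, because $k\le\alpha D$. Using it for $j=a,a-2,\dots,a-2\lfloor a/4\rfloor$, which is at least $a/4$ times, yields $\mu_a\le64^{-a}$. So the part of $\psi$ outside the regular words has norm at most $8^{-a}$, and the same holds for $\phi$.

Let $X$ be the submatrix of $W^{\otimes k}$ whose rows and columns are the regular words. We have shown that
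\begin{align}\label{eq:regular}
  \big|\inner{\phi}{W^{\otimes k}\psi}\big|\le\nbr X+2\cdot8^{-a}.
\end{align}
It remains to prove $\nbr X\le4^{-a}$, since then the right side is at most $2^{-a}$. We may assume that regular words exist, which forces $k\ge4$.

\paragraph{Letters Copied on Both Sides}
Let $A',L,R\subset[k]$ be disjoint. Let $P_L$ be the coordinate projection onto the words in which every letter at a position of $A'$ also occurs at some position of $L$. Define $P_R$ in the same way. We claim that
\begin{align}\label{eq:monogamy}
  \nbr{P_RW^{\otimes k}P_L}\le\alpha^{|A'|}.
\end{align}
Write $W^{\otimes k}=W_LW_{A'}W_{\rm rest}$, where the factors apply $W$ at the positions of $L$, of $A'$, and of the remainder. The projection $P_R$ does not involve the positions of $L$, so it commutes with $W_L$. Likewise $P_L$ commutes with $W_{\rm rest}$. Hence the norm in \eqref{eq:monogamy} equals $\nbr{P_RW_{A'}P_L}$.

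This last operator is block diagonal with respect to the letters outside $A'$. Fix those letters, and let $I$ and $J$ be the sets of letters seen on $L$ and on $R$. The block is the $|A'|$-fold tensor power of the submatrix of $W$ with rows $J$ and columns $I$. Since $|I|,|J|\le K$, the claim follows.

\paragraph{A Random Split}
Choose $A\subset[k]$ uniformly among sets of size $a$. Assign every other position to $L$ or to $R$ by a fair coin. For a word $u$, let $c_L(u)$ be the set of positions in $A$ whose letter also occurs in $L$, and define $c_R(u)$ likewise.

Let $u$ be regular and let $i$ be a uniform element of $A$. The probability that $i$ lies in a pair is at most $2(a-1)/k\le1/200$. Otherwise fix three other positions in the class of $i$. One of them lies in $A$ with probability at most $3(a-1)/(k-1)\le1/100$. If none does, all three miss $L$ with probability $1/8$. So the expected fraction of $A$ outside $c_L(u)$ is at most $0.14$, and Markov's inequality gives
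\[
  \Pb\big[|c_L(u)|<0.55a\big]\le\frac{14}{45}.
\]
The same bound holds for $c_R$.

Let $\xi,\zeta$ be unit vectors with $X\xi=\nbr X\zeta$ and $X^\top\zeta=\nbr X\xi$. Write $\xi=\xi_1+\xi_2$, where $\xi_2$ is the part on words with $|c_L|<0.55a$. Write $\zeta=\zeta_1+\zeta_2$ in the same way using $c_R$. By averaging, we can fix a split for which $|\xi_2|^2+|\zeta_2|^2\le28/45$. Then
\begin{align*}
  \inner{\zeta_1}{X\xi_1}
  =\nbr X\big(1-|\xi_2|^2-|\zeta_2|^2\big)+\inner{\zeta_2}{X\xi_2}
  \ge\nbr X\Big(1-\frac32\cdot\frac{28}{45}\Big)=\frac{\nbr X}{15}.
\end{align*}

Now divide $\xi_1$ into at most $2^a$ orthogonal pieces according to the value of $c_L$, and $\zeta_1$ according to the value of $c_R$. For pieces with values $A_1$ and $A_2$, the set $A'=A_1\cap A_2$ has at least $a/10$ elements. The two pieces are fixed by $P_L$ and $P_R$ respectively, so \eqref{eq:monogamy} applies to them. By Cauchy--Schwarz, the norms of the pieces of each vector sum to at most $2^{a/2}$. Thus
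\[
  \inner{\zeta_1}{X\xi_1}\le2^a\alpha^{a/10}=64^{-a},
\]
and $\nbr X\le15\cdot64^{-a}\le4^{-a}$.
\end{proof}

\subsection{Matching Moments}

\begin{lemma}\label{lem:design}
The matrix $F(K,\eta)$ of \eqref{eq:term} is a $(K,\eta)$-design.
\end{lemma}

\begin{proof}
The average $P=\Eb(\Pi B)^{\otimes k}$ is the orthogonal projection onto the invariant tensors, and it preserves $\Hcal_k$. By \eqref{eq:chain}, $\Eb Q^{\otimes k}$ is the $T$th power of $PW^{\otimes k}P$. For $1\le k\le K$, Lemma~\ref{lem:gap} shows that its norm on $\Hcal_k$ is at most $2^{-kT/400}\le(\eta/(8D^2))^k$.

Consider the inequivalent irreducible unitary representations $\pi$ of the orthogonal group that occur in the complexified tensor powers of order at most $K$. Let $k(\pi)$ be the least order in which $\pi$ occurs; it is zero only for the trivial representation. The orthogonal complement of $\Hcal_k$ is spanned by equivariant images of $(\RR^D)^{\otimes(k-2)}$, namely the ranges of the adjoints of the trace maps. Hence a nontrivial $\pi$ occurs in the complexification of $\Hcal_{k(\pi)}$, and
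\[
  \nbr{\Eb\,\pi(Q)}\le\Big(\frac{\eta}{8D^2}\Big)^{k(\pi)}.
\]
The representations with $k(\pi)=k$ have total dimension at most $D^k$. So the function
\[
  \omega(U)=\operatorname{Re}\sum_\pi\dim(\pi)\,\tr\big(\Eb[\pi(Q)]\,\pi(U)^*\big)
\]
satisfies, for every orthogonal $U$,
\[
  |\omega(U)-1|\le\sum_{k\ge1}D^{2k}\Big(\frac{\eta}{8D^2}\Big)^k\le\frac\eta4.
\]
Every real polynomial $p$ of degree at most $K$ in the entries of $U$ is a combination of matrix coefficients of these representations. Schur orthogonality therefore gives $\int p\,\omega\,dU=\Eb\,p(Q)$, where $dU$ is Haar measure. In particular $\omega$ is a probability density.

Let $U,U'$ be Haar distributed and let $U,U',\Lambda$ be independent. A Gaussian matrix is orthogonally equivalent to its bidiagonalization, and its law is invariant under rotations on both sides. So $U\Lambda U'$ is a standard Gaussian matrix.

Now draw $U$ and $U'$ with density $\omega$ instead, and let $G'$ be the upper left corner of $U\Lambda U'$. The density of $G'$ relative to $G$ lies between $(1-\eta/4)^2\ge e^{-\eta}$ and $(1+\eta/4)^2\le e^\eta$. For fixed $\Lambda$, a polynomial of degree at most $K$ in $G'$ has degree at most $K$ in each of $U$ and $U'$. Replacing these by $Q$ and $Q'$ in turn leaves its expectation unchanged.
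\end{proof}

\subsection{Designs with Noise}\label{sec:noise}

A \emph{test of width $w$} is a function of the form
\begin{align}\label{eq:test}
  f(Z)=e_1^\top A_1(Z_1)\cdots A_m(Z_m)\,v,
\end{align}
where $v\in[0,1]^w$ and each $A_i$ is a Borel map from $E_i$ to the row-stochastic $w\times w$ matrices. The indicator that a scan with $s$ bits returns a given result is a test of width $2^s$. If $f$ is a test, then so is $Z\mapsto f(Y+cZ)$ for every fixed matrix $Y$ and scalar $c$.

\begin{lemma}\label{lem:noise}
Let $K\ge M$ and $\eta\le\frac12$, and let $F$ be a $(4K,\eta)$-design that is independent of $G$. For every test $f$ of width $w$, with $\delta=18mw2^{-K}$,
\[
  e^{-\eta}\,\Eb f(G)-\delta\;\le\;\Eb f(\rho F+\sigma G)\;\le\;e^{\eta}\,\Eb f(G)+\delta.
\]
\end{lemma}

\begin{proof}
We may assume $mw2^{-K}\le\frac12$, since otherwise $\delta>1$. Put $\bar f(Z)=\Eb f(\rho Z+\sigma G)$. The blocks of $G$ are independent, so
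\[
  \bar f(Z)=e_1^\top\bar A_1(Z_1)\cdots\bar A_m(Z_m)\,v,
  \qquad\text{where }\bar A_i(x)=\Eb A_i(\rho x+\sigma G_i)
\]
is again stochastic. We use Hermite expansions in orthonormal coordinates adapted to the blocks. Let $\ell$ be the part of $\bar f$ of Hermite degree at most $K$, and let $G'$ be as in the definition of a design. We will prove that
\begin{align}\label{eq:l1}
  \Eb\big|\bar f(Z)-\ell(Z)\big|\le9mw2^{-K}\qquad\text{for }Z=F\text{ and for }Z=G'.
\end{align}
This suffices. Indeed $\Eb\ell(F)=\Eb\ell(G')$, so $|\Eb\bar f(F)-\Eb\bar f(G')|\le\delta$. Moreover $\bar f\ge0$, so $\Eb\bar f(G')$ is within a factor $e^{\pm\eta}$ of $\Eb\bar f(G)=\Eb f(G)$.

To prove \eqref{eq:l1} we use only one property of $Z$: every nonnegative polynomial $p$ of degree at most $4K$ satisfies $\Eb p(Z)\le2\,\Eb p(G)$.

\paragraph{Truncating Each Block}
Let $\Omega$ be the event that $|Z_i|^2\le12K$ for all $i$. Since $\dim E_i\le K$, we have $\Eb|G_i|^{2K}\le(3K)^K$. Markov's inequality gives $\Pb[\Omega^c]\le2m4^{-K}$.

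Let $C_i$ be the part of $\bar A_i$ of Hermite degree at most $K$. The entries of $A_i$ lie in $[0,1]$. By \eqref{eq:ou}, Cauchy--Schwarz and \eqref{eq:mehler}, on $\Omega$ every entry of $\bar A_i-C_i$ is bounded in absolute value by
\[
  (2\rho)^K\Big(\sum_\nu4^{-|\nu|}h_\nu(Z_i)^2\Big)^{1/2}
  \le8^{-K}(16/15)^{K/4}e^{6K/5}\le2^{-K}.
\]
Measure matrices by their operator norm on $\ell_\infty$, in which stochastic matrices have norm one. On $\Omega$, every product of consecutive $C_i$ then has norm at most $(1+w2^{-K})^m\le2$. Replacing one factor at a time gives
\begin{align}\label{eq:trunc}
  \big|\bar f-e_1^\top C_1\cdots C_mv\big|\le2mw2^{-K}\qquad\text{on }\Omega.
\end{align}

\paragraph{Truncating the Total Degree}
Let the row vector $p_i$ be the part of $e_1^\top\bar A_1\cdots\bar A_i$ of Hermite degree at most $K$. Thus $p_0=e_1^\top$ and $\ell=p_mv$. Define
\[
  \Delta_i=p_{i-1}C_i-p_i.
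\]
Different blocks involve different variables. Hence $p_{i-1}C_i$ consists of exactly those Hermite terms of $e_1^\top\bar A_1\cdots\bar A_i$ that have degree at most $K$ in the first $i-1$ blocks together and degree at most $K$ in block $i$. It follows that $\Delta_i$ is a sum of some of the terms with total degree in $(K,2K]$.

By \eqref{eq:ou}, each such term is the corresponding term of $e_1^\top A_1\cdots A_i$ multiplied by at most $\rho^K$. That function takes probability vectors as values, and these have Euclidean norm at most one. Parseval's identity gives $\Eb|\Delta_i(G)|^2\le\rho^{2K}$. Since $|\Delta_i|^2$ has degree at most $4K$,
\begin{align}\label{eq:delta}
  \Eb|\Delta_i(Z)|\le\sqrt2\,\rho^K.
\end{align}

\paragraph{Collecting the Errors}
The definition of $\Delta_i$ telescopes to
\[
  e_1^\top C_1\cdots C_mv=\ell+\sum_{i=1}^m\Delta_iC_{i+1}\cdots C_mv.
\]
On $\Omega$, the $i$th summand is at most $2\sqrt w\,|\Delta_i|$ in absolute value. Off $\Omega$ we use $|\bar f-\ell|\le1+|\ell|$, the bound $\Eb\ell(Z)^2\le2\,\Eb\ell(G)^2\le2$, and Cauchy--Schwarz. Together with \eqref{eq:trunc} and \eqref{eq:delta} this gives
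\[
  \Eb\big|\bar f(Z)-\ell(Z)\big|
  \le2mw2^{-K}+2\sqrt2\,m\sqrt w\,\rho^K+(1+\sqrt2)\sqrt{2m}\,2^{-K}
  \le9mw2^{-K}.\qedhere
\]
\end{proof}

\subsection{Removing the Noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:cost}. For part (b), we first show that every test $f$ of width $w\le2^S$ satisfies
\begin{align}\label{eq:onetest}
  e^{-\eta}\,\Eb f(G)-4^{-M}\le\Eb f(V)\le e^{\eta}\,\Eb f(G)+4^{-M}.
\end{align}

\paragraph{Replacing One Term at a Time}
Let $G$ be independent of all $F_t$. Let $Y_t$ be the sum of the first $t$ terms of \eqref{eq:series}, and put $X_t=Y_t+\sigma^tG$. Then $X_0=G$, and
\[
  X_{t-1}=Y_{t-1}+\sigma^{t-1}G,\qquad
  X_t=Y_{t-1}+\sigma^{t-1}(\rho F_t+\sigma G).
\]
Condition on $Y_{t-1}$ and apply Lemmas~\ref{lem:design} and~\ref{lem:noise} to the test $Z\mapsto f(Y_{t-1}+\sigma^{t-1}Z)$. With $\delta_t=18mw2^{-K_t}$, we get
\[
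  e^{-\eta_t}\,\Eb f(X_{t-1})-\delta_t\le\Eb f(X_t)\le e^{\eta_t}\,\Eb f(X_{t-1})+\delta_t.
\]
We have $\sum_t\eta_t\le\eta$. Since $m\le nd\le M^2$ and $M\ge3$, we also have
\[
  e^\eta\sum_t\delta_t\le36M^2\,2^{-5M}\le4^{-M}.
\]
So \eqref{eq:onetest} holds with any $X_t$ in place of $V$.

\paragraph{Passing to the Limit}
The matrices $X_t$ converge to $V$ almost surely. This proves \eqref{eq:onetest} when all $A_i$ in \eqref{eq:test} are continuous.

A Borel map $A_i$ can be approximated by continuous maps in $L^1$ of the sum of the laws of the $i$th blocks of $V$ and $G$. Projecting each row onto the probability simplex makes the approximations stochastic. Replacing $A_i$ by a stochastic $A_i'$ changes $f$ by at most the $\ell_\infty$ operator norm of $A_i-A_i'$. Hence \eqref{eq:onetest} holds for all tests.

\paragraph{Adaptive Scans}
Fix a possible transcript $\tau_0$. It determines which scans are performed. The event $\tau(Z)=\tau_0$ says that each of these scans returns its recorded result. The scans can be run side by side as one scan with at most $S$ bits, so the indicator of this event is a test of width at most $2^S$.

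The possible transcripts form a prefix-free set of strings of length at most $S$, so there are at most $2^S\le2^M$ of them. Summing \eqref{eq:onetest} over $\tau_0\in\Tcal$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Finite Sums]
Suppose an algorithm reads entries rounded to multiples of $2^{-\beta}$. Then the finite sum $V_b$, which is an ordinary linear circuit, can replace $V$. Indeed, a one-bit scan detects whether some entry lies within $2^{-b}$ of a rounding boundary, and for $G$ this has probability $O(nd\,2^{\beta-b})$. By Theorem~\ref{thm:main}, the rounded versions of $V$ and $V_b$ coincide except with probability $O(nd\,2^{\beta-b}+2^{-M})$.
\end{remark}

\subsection{Optimality}

A \emph{linear circuit} computes $x\mapsto Zx$ by gates that each form a real linear combination of two earlier values. The following counting argument shows that its size has to grow with the budget.

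\begin{theorem}\label{thm:lower}
Let $S\le nd$ and $s\ge n+d$. Suppose a random matrix $V$ has these two properties.
\begin{itemize}
\item For every scan of the rows with at most $S$ bits, the results on $V$ and on $G$ are within total variation distance $1/8$.
\item With probability at least $3/4$, $V$ is entrywise within $1/(8S)$ of a matrix computed by a linear circuit with $s$ gates.
\end{itemize}
Then $s\log s=\Omega(S)$.
\end{theorem}

\begin{proof}
We may assume $S\ge2s$. Fix $S$ entries. Let $\Sigma\subset\{\pm1\}^S$ be the set of sign patterns that these entries take, when all are nonzero, over all circuits with $s$ gates.

There are at most $(2s)^{3s}$ wirings. For each of them, the entries are polynomials of degree at most $s$ in $2s$ coefficients. By \citet{Warren68}, $S$ polynomials of degree at most $k$ in $l\le S$ variables have at most $(4ekS/l)^l$ strict sign patterns. Since $S\le s^2$, we get $\log|\Sigma|=O(s\log s)$.

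One of the $S$ entries has absolute value at most $1/(8S)$ with probability at most $0.1$ for $G$, hence at most $0.225$ for $V$. So the signs of $V$ lie in $\Sigma$ with probability at least $0.525$. A scan with $S$ bits can record these signs. The same event therefore has probability at least $0.4$ for $G$, which means $|\Sigma|\ge0.4\cdot2^S$.
\end{proof}

\section{Applications}

We write $v_j$ for the rows of $V$. We say that an output \emph{matches the Gaussian case} if its laws under $V$ and under $G$ satisfy \eqref{eq:main}. The statements concern the exact matrix $V$, whose products are available to $b$ bits by Theorem~\ref{thm:main}(a).

\subsection{Independent Trials}

\begin{corollary}\label{cor:trials}
Let $u_1,\dots,u_n$ be Borel functions on $\RR^d$, each with at most $2^\beta$ values, and let $S\ge n\beta$. Then $(u_1(v_1),\dots,u_n(v_n))$ matches the Gaussian case, in which the coordinates are independent.
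\end{corollary}

\begin{proof}
One scan of the rows records the $n$ values.
\end{proof}

For logarithmic $\beta$, a product costs $\Ot(n+d)$. Consider for example the Gaussian multiplier bootstrap for $d$ observations of $p$ variables, collected in $X\in\RR^{d\times p}$. It computes $n$ replicates $\max_k|(GX)_{jk}|$. With $V$ in place of $G$, this takes $\Ot((n+d)p)$ operations instead of the $O(ndp)$ of the direct method. The rounded replicates keep their joint law up to the error in \eqref{eq:main}. This holds even when $X$ has rank $d$, so that the intermediate product $VX$ determines $V$ completely.

\subsection{Kernel Estimates}

\begin{corollary}
Fix a Borel feature function $\psi$ and $N$ pairs of inputs. Compute each estimate $\hat k(x,x')$ with summands rounded to a grid of $2^\beta$ equally spaced values. If $S\ge N(\beta+\lceil\log n\rceil)$, then the vector of all $N$ estimates matches the Gaussian case.
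\end{corollary}

\begin{proof}
One scan maintains the $N$ sums.
\end{proof}

No continuity of $\psi$ and no bound on the inputs is required. Because the error in \eqref{eq:main} is relative, large deviation bounds for independent features carry over with their exponents, down to probability $2^{-M}$.

\subsection{Training}

Consider a model with $n$ units. Unit $j$ has a state $\theta_j$, initialized as a function of $v_j$ and of independent coins. In step $t$ the model receives an example $(x_t,y_t)$, which may depend on its earlier predictions. It predicts and then updates its units by
\[
  \hat y_t=\sum_{j=1}^n\psi(\theta_j,x_t),\qquad
  \theta_j\leftarrow U_t(\theta_j,x_t,y_t,\hat y_t).
\]
Here $\psi$ takes values in a grid of $2^\beta$ equally spaced numbers, and all maps are Borel. This includes stochastic gradient descent for random feature models with any loss. It also includes networks with one hidden layer in which both layers are trained. Test points are steps without an update.

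\begin{corollary}
If $S\ge N(\beta+\lceil\log n\rceil)$, then the sequence $(\hat y_1,\dots,\hat y_N)$ matches the Gaussian case.
\end{corollary}

\begin{proof}
Use one scan per step. Scan $t$ knows $\hat y_1,\dots,\hat y_{t-1}$ and hence all examples so far. On reading $v_j$ it replays the history of unit $j$ and adds $\psi(\theta_j,x_t)$ to a running sum. The sum needs $\beta+\lceil\log n\rceil$ bits.
\end{proof}

The replay occurs only in the proof. An actual run with fixed features needs one product with $V$ per example, at cost $\Ot(n+d+N)$. For $N=O(n+d)$, the learning curve and the test error thus have essentially the same distribution as with dense Gaussian features, at the cost of Fastfood up to logarithmic factors.

\section{Summary}

A Gaussian matrix can be replaced by one that is applied in $\Ot(n+d+S)$ time whenever the result of the computation can be obtained by scans with $S$ bits in total. The replacement preserves the distribution of the result, including the probabilities of rare events, and it rests on no computational assumption. No substantially smaller linear circuit can do the same.

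The constants and logarithmic factors are large. We have run no experiments, and we do not claim that the original Fastfood matrix has these properties. All scans of one algorithm must use the same blocks in the same order. Our method does not cover tests with unrestricted access to the matrix, so it does not settle the conjecture of \citet{VaiZam26}.

\end{document}
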